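# Exact minimax constants and strong uniform consistency for the random Hurst function of a multifractional process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be the Moving Average Multifractional Process with Random Exponent, with its usual known normalization, observed at the times $k/N\in[0,1]$. Its Hurst function $H$ is a continuous adapted process with values in a fixed nondegenerate compact subinterval of $(0,1)$. When $H$ is Hölder of order $\gamma$, Ayache and Bouly estimated it almost surely in uniform norm at rates $N^{-\beta}$ with $\beta<\gamma/(2\gamma+1)$. For a known order $\gamma\in(0,1]$ and a known Hölder constant $\rho$, we prove that the minimax risk in uniform norm is asymptotic to
$$\rho^{\frac1{2\gamma+1}}\Big(\frac{\gamma+1}{4\gamma^2N\log N}\Big)^{\frac{\gamma}{2\gamma+1}}.$$
We also find the exact constant when the failure probability must be $N^{-a}$. The rate is attained almost surely, and so is the displayed constant along sparse sequences such as $N=2^j$. Conversely, every sequence of estimators almost surely fails to improve on this constant at some fixed deterministic $H$ of the class. A second estimator uses no information on regularity. It is uniformly and strongly consistent without any Hölder condition, and it attains the optimal rate on Hölder paths of unknown, possibly random, order in $(0,1]$.

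**Key Words.** Multifractional process, random Hurst function, quadratic variations, exact minimax constant, adaptive estimation.

**Mathematics Subject Classification (2020).** 60G22, 62G05, 62G20.

## 1 Introduction and background

Let $(\Omega,\mathcal F,\mathbb P)$ carry a complete filtration $(\mathcal F_s)_{s\in\mathbb R}$ and a standard $(\mathcal F_s)$-Brownian motion $B$. We write $y_+^b$ for $y^b$ if $y>0$, and for $0$ otherwise. Fractional Brownian Motion (FBM) of parameter $v\in(0,1)$ is the integral of $(t-s)_+^{v-1/2}-(-s)_+^{v-1/2}$ against $dB(s)$. The single number $v$ fixes its roughness at all times. The classical multifractional Brownian motion of [5, 17] lets $v$ depend deterministically on $t$.

To allow random roughness within Itô calculus, Ayache, Esser and Hamonier [3] made the exponent depend on the integration variable. Fix $0<\underline H<\overline H<1$. Throughout, $H$ is an adapted process with continuous paths and values in $[\underline H,\overline H]$. It may depend on $B$. The Moving Average Multifractional Process with Random Exponent (MAMPRE), also called Itô multifractional Brownian motion, is
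$$X(t)=\int_{\mathbb R}\Big((t-s)_+^{H(s)-1/2}-(-s)_+^{H(s)-1/2}\Big)\,dB(s).\tag{1.1}$$
Under mild conditions its pointwise Hölder exponent at $t$ is $H(t)$ [1, 15]. We wish to recover $H$ from $(X(k/N))_{0\le k\le N}$, in the uniform norm $\|\cdot\|_\infty$ on $[0,1]$.

For $\gamma\in(0,1]$ and $\rho>0$, let $\mathcal H(\gamma,\rho)$ be the class of all such $H$, on any filtered space, that satisfy
$$|H(s)-H(s')|\le\rho|s-s'|^\gamma,\qquad s,s'\in[-1,1].\tag{1.2}$$
Its deterministic members form the class $\mathcal H_{\rm det}(\gamma,\rho)$.

For the classical process, estimation of a deterministic Hurst function has been studied extensively; see for instance [4, 7]. Shen and Hsing [18] obtained the rate $(N\log^2N)^{-\gamma/(2\gamma+1)}$ for sufficiently smooth functions. The logarithmic gain arises because an increment has size about $N^{-H}$, which is very informative when the scale is known. The same effect occurs for FBM [6], and we use it too.

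For the MAMPRE, Ayache and Bouly [2, Theorem 2.2] proved under (1.2) that an estimator built from ratios of quadratic variations has uniform error $o(N^{-\beta})$ almost surely. Their conditions force $\beta<\gamma/(2\gamma+1)$. Mies and Wilkens [16] reached $N^{-\gamma/(2\gamma+1)}$ at a fixed point, in quadratic mean. Their computations treat $H$ as deterministic, but they allow an unknown scale function and orders $\gamma>1$. These two results are upper bounds, and their best rates use a bandwidth depending on $\gamma$.

We improve the theorem of [2] in three ways.

1. We determine the best possible uniform error over $\mathcal H(\gamma,\rho)$, including its constant, at every polynomial confidence level (Theorems 2.3 and 2.4).
2. We prove an almost sure converse at a single fixed Hurst function. Thus $(N\log N)^{-\gamma/(2\gamma+1)}$ is the exact almost sure rate over the class, and the constant is exact along sparse sequences (Theorem 2.4 and Corollary 2.5).
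3. We remove (1.2) from the consistency statement, using an estimator that also adapts to the local regularity of the realized path (Theorem 2.6).

Exact constants in uniform norm go back to Korostelev [11] for Gaussian regression; see also [8, 12]. We use his kernel and his least favourable perturbations. The constant in the abstract is what his formula gives for the noise variance $1/(2\log^2N)$. Two obstacles separate the MAMPRE from that model. First, the data are dependent and non-Gaussian, and $H$ may react to the noise. We handle this by whitening the increments and comparing their quadratic variations, after a pathwise centring, with Gaussian quadratic forms. Second, the likelihood does not factor over disjoint perturbations of $H$. We replace independence by an almost orthogonality estimate for covariance matrices.

**Remark 1.1** *The exact constants require $\gamma$ and $\rho$ to be known. Along the full sequence of integers we locate the best almost sure constant only within a factor $6^{1/3}<1.82$. Our estimators use the normalization in (1.1), which is that of [2]; unlike the estimators of [2, 16], they are not scale invariant.*

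Section 2 defines the estimators and states the results. Section 3 bounds the error made by freezing $H$ in a centred quadratic variation. Section 4 derives a sharp deviation inequality for local estimators. Section 5 completes the upper bounds, and Section 6 proves the lower bounds.

## 2 Statement of the main results

The constructions below are made for large $N$; for the remaining $N$ the estimators may be set equal to $1/2$. Put
$$\ell=\log N,\qquad p=4+\lfloor\log\ell\rfloor,\qquad r=N^{-1/10},\qquad\mathcal I=\{0,\dots,N-2p-2\},$$
$$D_k=X(k/N)-2X((k+1)/N)+X((k+2)/N),\qquad0\le k\le N-2.$$
For a finitely supported real sequence $d$, write $\widehat d(\lambda)=\sum_kd_ke^{-ik\lambda}$, and let $\|d\|_1,\|d\|_2,\|d\|_\infty$ be its usual norms.

When $H\equiv v$, the sequence $N^vD_k$ has spectral density
$$f_v(\lambda)=\Gamma(v+1/2)^2\,|1-e^{i\lambda}|^4\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2v-1},\qquad f_v(0)=0,$$
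with respect to $d\lambda/2\pi$. For $u\in\mathcal U=\{2/p,3/p,\dots,(p-2)/p\}$, define an approximate whitening filter $b^u=(b^u_0,\dots,b^u_{2p})$ by
$$b^u_{p+j}=\Big(1-\frac{|j|}{p+1}\Big)\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(j\lambda)\,d\lambda}{(f_u(\lambda)+p^{-1/2})^{1/2}},\qquad|j|\le p.$$
Note that $\|b^u\|_1\le(p+1)p^{1/4}\le p^2$. Set
$$\Sigma_u(v)=\frac1{2\pi}\int_{-\pi}^\pi|\widehat{b^u}(\lambda)|^2f_v(\lambda)\,d\lambda,\qquad G_u(v)=N^{-2v}\Sigma_u(v).$$
The filter is selected by the pilot estimator $P_k=-(\log\widetilde V_k)/(2\ell)$, where $\widetilde V_k$ is the mean of the $D_j^2$ with $0\le j\le N-2$ and $|j-k|\le\sqrt N$.

**Definition 2.1** *Let $w$ be a deterministic probability vector on $\mathcal I$, and let $k(w)$ be the smallest index in its support. We call $w$ admissible if it is supported in $[k(w),k(w)+Nr]$ and $\|w\|_\infty\le\|w\|_2/\ell$. Put*
$$V^u(w)=\sum_kw_k\Big(\sum_jb_j^uD_{k+j}\Big)^2.$$
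*Let $u$ be the point of $\mathcal U$ nearest to $P_{k(w)}$, taking the largest in case of a tie or if $P_{k(w)}=+\infty$. The local estimator $\widehat H(w)$ is the smallest minimizer of $|G_u(v)-V^u(w)|$ over $v\in[u-1/p,u+1/p]$.*

For $a\ge0$, put
$$\mu=\frac1{2\gamma+1},\qquad\zeta_a=a+\max\{a,\mu\},\qquad C_a=\rho^{\mu}\Big(\frac{(\gamma+1)(2\gamma+1)\zeta_a}{4\gamma^2}\Big)^{\gamma\mu},$$
and $\varepsilon_N(a)=C_a(N\ell)^{-\gamma\mu}$. In particular,
$$C_0=\rho^\mu\Big(\frac{\gamma+1}{4\gamma^2}\Big)^{\gamma\mu},\qquad C_1=(4\gamma+2)^{\gamma\mu}C_0\le6^{1/3}C_0.$$
Since $\int_{\mathbb R}(1-|x|^\gamma)_+^2\,dx=4\gamma^2/((\gamma+1)(2\gamma+1))$, the number $\varepsilon_N(a)$ is characterized by
$$N\ell\int_{\mathbb R}\big(\varepsilon_N(a)-\rho|s|^\gamma\big)_+^2\,ds=\zeta_a.\tag{2.1}$$

**Definition 2.2** *(i) Let $\theta=(\varepsilon_N(a)/\rho)^{1/\gamma}$ and $t_i=i/\lceil\ell/\theta\rceil$ for $0\le i\le\lceil\ell/\theta\rceil$. Let $w^i$ be the probability vector on $\mathcal I$ proportional to*
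$$\kappa^i_k=\big(\varepsilon_N(a)-\rho|k/N-t_i|^\gamma\big)_+.$$
*The estimator $\widehat H_N^a$ is the linear interpolation of the points $(t_i,\widehat H(w^i))$.*

*(ii) Let $\mathcal D$ be the set of powers of $2$ in $[2\ell^2,Nr/2]$. For $0\le i\le N$ and $n\in\mathcal D$, let $\widehat H_{i,n}=\widehat H(w)$, with $w$ uniform on $\mathcal I\cap[i-n,i+n]$. Let $n_i$ be the largest $n\in\mathcal D$ such that*
$$|\widehat H_{i,n}-\widehat H_{i,n'}|\le12(n'\ell)^{-1/2}\quad\text{for all }n'\in\mathcal D\text{ with }n'\le n.$$
*The estimator $H_N^*$ is the linear interpolation of the points $(i/N,\widehat H_{i,n_i})$.*

The selection rule in (ii) is Lepski's method [14]. Neither estimator uses $\underline H$ or $\overline H$, and $H_N^*$ does not use $\gamma$ or $\rho$. Below, an estimator $T_N$ means any measurable function of $(X(k/N))_{0\le k\le N}$ with values in $C[0,1]$.

**Theorem 2.3** *Let $\gamma\in(0,1]$, $\rho>0$, $a\ge0$ and $c>1$. For all large $N$,*
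$$\sup_{H\in\mathcal H(\gamma,\rho)}\mathbb P\big(\|\widehat H_N^a-H\|_\infty>c\,\varepsilon_N(a)\big)\le N^{-a-(c^2-1)/7}.$$

**Theorem 2.4** *Let $\gamma\in(0,1]$, $\rho>0$ and $c\in(0,1)$, and put*
$$\mathcal R_N(a,c)=\inf_{T_N}\ \sup_{H\in\mathcal H_{\rm det}(\gamma,\rho)}\mathbb P\big(\|T_N-H\|_\infty\ge c\,\varepsilon_N(a)\big).$$

*(i) One has $\mathcal R_N(0,c)\to1$.*

*(ii) If $a>0$, there is $\eta>0$ such that $\mathcal R_N(a,c)\ge N^{-a+\eta}$ for all large $N$.*

*(iii) For every sequence of estimators $(T_N)$ and every infinite set $\mathcal N\subset\mathbb N$, there is a fixed $H\in\mathcal H_{\rm det}(\gamma,\rho)$ such that, almost surely,*
$$\limsup_{N\in\mathcal N}\ (N\log N)^{\gamma/(2\gamma+1)}\|T_N-H\|_\infty\ge C_0.$$

The formula for $\zeta_a$ changes at $a=\mu$. Below this value the constant is determined by the interior of $[0,1]$, and above it by the boundary.

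**Corollary 2.5** *Let $\gamma\in(0,1]$ and $\rho>0$. Then*
$$\lim_{N\to\infty}(N\log N)^{\gamma/(2\gamma+1)}\inf_{T_N}\sup_{H\in\mathcal H(\gamma,\rho)}\mathbb E\|T_N-H\|_\infty=C_0.$$
*Let $\mathcal N\subset\mathbb N$ be infinite, with $\sum_{N\in\mathcal N}N^{-\eta}<\infty$ for every $\eta>0$. For every $H\in\mathcal H(\gamma,\rho)$, almost surely,*
$$\limsup_{N\to\infty}\,(N\log N)^{\frac\gamma{2\gamma+1}}\|\widehat H_N^1-H\|_\infty\le C_1,\qquad\limsup_{N\in\mathcal N}\,(N\log N)^{\frac\gamma{2\gamma+1}}\|\widehat H_N^0-H\|_\infty\le C_0.$$

Let $\omega_H$ be the modulus of continuity of the path of $H$ on $[-1,1]$. Let $\operatorname{Osc}(t,\vartheta)$ be its oscillation on $[t-\vartheta,t+\vartheta]\cap[-1,1]$.

**Theorem 2.6** *Let $H$ be any continuous adapted process with values in $[\underline H,\overline H]$. Almost surely, the following hold.*

*(i) One has $\|H_N^*-H\|_\infty\to0$.*

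*(ii) If $\omega_H(\vartheta)\log^2(1/\vartheta)\to0$ as $\vartheta\to0$, then for all large $N$ and all $t\in[0,1]$,*
$$|H_N^*(t)-H(t)|\le51\inf_{\ell^3/N\le\vartheta\le r}\Big\{\operatorname{Osc}(t,\vartheta)+(N\vartheta\log N)^{-1/2}\Big\}.$$

*(iii) For every $(\gamma,\rho)\in(0,1]\times(0,\infty)$ for which the path satisfies (1.2),*
$$\limsup_{N\to\infty}\,(N\log N)^{\gamma/(2\gamma+1)}\|H_N^*-H\|_\infty\le153\,\rho^{1/(2\gamma+1)}.$$

The upper bounds rest on two known inequalities. The first is Zakai's [19], a consequence of Itô's formula and Hölder's inequality. The second is [13, Lemma 1].

**Proposition 2.7** *(i) Let $W$ be a Brownian motion, and let $\varphi$ be progressively measurable and dominated by a deterministic function in $L^2(\mathbb R)$. For $q\ge2$,*
$$\Big\|\int\varphi\,dW\Big\|_{L^q(\Omega)}^2\le(q-1)\int\|\varphi(x)\|_{L^q(\Omega)}^2\,dx.$$

*(ii) Let $Z_i$ be independent standard normal variables, and let $d_i\ge0$ be finitely many numbers. For $z>0$,*
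$$\mathbb P\Big(\Big|\sum_id_i(Z_i^2-1)\Big|>2\|d\|_2\sqrt z+2\|d\|_\infty z\Big)\le2e^{-z}.$$

**Remark 2.8** *In the proofs $N$ is large, and $K$ denotes a constant that may change from line to line. In Sections 3 to 5, the constants and $o(1)$ terms are deterministic. They depend only on $\underline H$, $\overline H$ and the fixed parameters of the statement being proved, not on $H$ or on the weights.*

## 3 Negligible parts of weighted quadratic variations of X

Rescale time by setting $W(x)=\sqrt NB(x/N)$ and $h(x)=H(x/N)$. Put
$$g(y,v)=(1-y)_+^{v-1/2}-(-y)_+^{v-1/2},\qquad\Phi(y,v)=g(y-1,v)-g(y,v).$$
In this section $b$ is either some $b^u$ or the trivial filter $b=(1)$. With $\Phi_b(y,v)=\sum_jb_j\Phi(y-j,v)$, equation (1.1) gives
$$\sum_jb_jD_{k+j}=\int_{\mathbb R}N^{-h(x)}\Phi_b(x-k,h(x))\,dW(x).\tag{3.1}$$
As in [2], we separate the remote past and freeze $H$. Here the freezing is done after centring, so that it adds nothing to the bias.

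Fix an integer $k_*\in[0,N]$. We consider only indices $k$ with $|k-k_*|\le Nr$ for which the left side of (3.1) is observed, and $w$ is a deterministic probability vector on these indices. The integrand in (3.1) vanishes to the right of
$$J=\big[k_*-2Nr,\ \min\{k_*+2Nr,N\}\big].$$
Let $\delta_N=\omega_H(4r)$, and let $\mathcal V=(\underline H+\ell^{-2}\mathbb Z)\cap[\underline H,\overline H]$, a set of at most $\ell^2+1$ points. Let $v_*$ be the largest point of $\mathcal V$ not exceeding $\min_Jh$. Then
$$v_*\le h\le v_*+\delta_N+\ell^{-2}\quad\text{on }J.\tag{3.2}$$

The variable $v_*$ anticipates the noise, so we first work with deterministic $v\in\mathcal V$ and $\delta\in(0,1]$. Let $\widetilde h=h$ to the left of $J$, and $\widetilde h=\min\{\max\{h,v\},v+\delta\}$ elsewhere. This process is progressively measurable, with values in $[\underline H,\overline H]$. Set
$$\phi_k(x)=N^{v-\widetilde h(x)}\Phi_b(x-k,\widetilde h(x)),\qquad\phi_k^0(x)=\Phi_b(x-k,v).$$
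On the event $\{v\le h\le v+\delta\text{ on }J\}$, the function $\phi_k$ is $N^v$ times the integrand of (3.1). By the local property of the Itô integral, almost surely on that event,
$$\int\phi_k\,dW=N^v\sum_jb_jD_{k+j}.\tag{3.3}$$
Define
$$M=\sum_kw_k\Big\{\Big(\int\phi_k\,dW\Big)^2-\int\phi_k^2\,dx\Big\},$$
and define $M^0$ in the same way from the $\phi_k^0$. The latter is a centred Gaussian quadratic form.

**Lemma 3.1** *For $z\ge2$, each of the following inequalities holds with probability at least $1-e^{-z}$:*
$$|M|\le Kz\|b\|_1^2\|w\|_2,\qquad|M-M^0|\le Kz\|b\|_1^2(\delta\ell+N^{-1/3})\|w\|_2.$$

Its proof needs two lemmas. For a function $F$, let $\|F\|_*=\sum_{j\in\mathbb Z}\|F\|_{L^2[j,j+1]}$. Cutting $F$ into its pieces on unit intervals shows that
$$\|F\|_2\le\|F\|_*,\qquad\Big\|\sum_kw_kF(\cdot-k)\Big\|_2\le\|F\|_*\|w\|_2.\tag{3.4}$$

**Lemma 3.2** *Let $\alpha_k,\beta_k$ be progressively measurable, with $|\alpha_k|\le F_1(\cdot-k)$ and $|\beta_k|\le F_2(\cdot-k)$, where $F_1,F_2$ are deterministic and have finite norm $\|\cdot\|_*$. Put*
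$$R=\sum_kw_k\Big\{\int\alpha_k\,dW\int\beta_k\,dW-\int\alpha_k\beta_k\,dx\Big\}.$$
*Then $\mathbb P(|R|>6z\|F_1\|_*\|F_2\|_*\|w\|_2)\le e^{-z}$ for $z\ge2$.*

**Proof of Lemma 3.2** By Itô's product formula, $R$ is the Itô integral of
$$\sum_kw_k\Big\{\beta_k(x)\int_{-\infty}^x\alpha_k\,dW+\alpha_k(x)\int_{-\infty}^x\beta_k\,dW\Big\}.$$
By Proposition 2.7(i), the $L^z(\Omega)$ norm of this integrand is at most
$$\sqrt z\sum_kw_k\big\{\|F_1\|_2F_2(x-k)+\|F_2\|_2F_1(x-k)\big\}.$$
A second application, together with (3.4), gives $\|R\|_{L^z(\Omega)}\le2z\|F_1\|_*\|F_2\|_*\|w\|_2$. Markov's inequality and $2e<6$ finish the proof. ■

Let $\mathcal C=[\underline H/2,(1+\overline H)/2]$, and define the envelopes
$$\Psi(y)=\sup_{v\in\mathcal C}\big(|\Phi(y,v)|+|\partial_v\Phi(y,v)|\big),\qquad\Lambda(y)=N\big(1+(|y|/N)^{\overline H}\big)|y|^{-5/2}\mathbf 1_{\{y\le-Nr\}}.$$

**Lemma 3.3** *One has $\Psi(y)\le K|y|^{-3/2}$ for $y\le-1$, and*
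$$\|\Psi\|_*\le K,\qquad\|\Lambda\|_*\le KN^{-1/3},\qquad\|\Lambda\|_2^2\le KN^{-1}.$$
*Moreover, $N^{v-v'}|\Phi(y,v')|\le\Lambda(y)$ for $y\le-Nr$ and $v,v'\in[\underline H,\overline H]$.*

**Proof of Lemma 3.3** For $y\le-1$,
$$\Phi(y,v)=(v-\tfrac12)(v-\tfrac32)\int_0^1\!\!\int_0^1(|y|+s+s')^{v-5/2}\,ds\,ds'.$$
Hence $|\Phi(y,v)|\le|y|^{v-5/2}$ and $|\partial_v\Phi(y,v)|\le K|y|^{v-5/2}\log(2+|y|)$. As $\max\mathcal C<1$, the decay of $\Psi$ follows. The function $\Psi$ vanishes on $[2,\infty)$, and it is square integrable on $[-1,2]$ because $\min\mathcal C>0$. Thus $\|\Psi\|_*\le K$.

Direct summation and integration give $\|\Lambda\|_*\le KN(Nr)^{-3/2}=KN^{-7/20}$ and $\|\Lambda\|_2^2\le KN^2(Nr)^{-4}=KN^{-8/5}$. Finally, $N^{v-v'}|y|^{v'-5/2}\le N(|y|/N)^{v'}|y|^{-5/2}\le\Lambda(y)$ for $y\le-Nr$. ■

Write $\Psi_b=\sum_j|b_j|\Psi(\cdot-j)$ and $\Lambda_b=\sum_j|b_j|\Lambda(\cdot-j)$.

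**Proof of Lemma 3.1** To the left of $J$ we have $x-k<-Nr$, so $|\phi_k|$ and $|\phi_k^0|$ are at most $\Lambda_b(\cdot-k)$. Elsewhere $v\le\widetilde h\le v+\delta$, so both are at most $\Psi_b(\cdot-k)$, and the mean value theorem bounds their difference by $\delta\ell\,\Psi_b(\cdot-k)$. Thus, on $\mathbb R$,
$$|\phi_k|,\,|\phi_k^0|\le(\Psi_b+\Lambda_b)(\cdot-k),\qquad|\phi_k-\phi_k^0|\le(\delta\ell\,\Psi_b+2\Lambda_b)(\cdot-k).$$
Apply Lemma 3.2 with $\alpha_k=\beta_k=\phi_k$, and then with $\alpha_k=\phi_k-\phi_k^0$ and $\beta_k=\phi_k+\phi_k^0$. Lemma 3.3 bounds the norms of the envelopes. ■

## 4 Asymptotic behavior of weighted quadratic variations of X

For an admissible $w$, put $m=1/\|w\|_2$. Since $1/N\le\|w\|_2^2\le\|w\|_\infty\le\|w\|_2/\ell$, we have $\ell\le m\le\sqrt N$. Define
$$\Delta_k(t)=\sup\big\{|H(s)-H(t)|:\ s\in[-1,1],\ |Ns-k|\le m\big\}.$$
This section proves the following inequality. Its leading factor $1+o(1)$ is what yields exact constants.

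**Lemma 4.1** *Let $\zeta$ range over a fixed compact subset of $(0,\infty)$, and let $w$ be admissible. Outside an event of probability at most $\ell^3N^{-\zeta}$, the condition $\delta_N\le\ell^{-2}$ implies*
$$|\widehat H(w)-H(t)|\le(1+o(1))\Big\{\sum_kw_k\Delta_k(t)+\|w\|_2\sqrt{\zeta/\ell}\Big\}\tag{4.1}$$
*for every $t\in[0,1]$ with $|Nt-k(w)|\le Nr$.*

We first treat the pilot, the filters and the centring term.

**Lemma 4.2** *Outside an event of probability at most $N(\ell^2+1)e^{-\ell^2}$, the condition $\delta_N\le1/10$ implies*
$$\max_{0\le k\le N-2}|P_k-H(k/N)|\le\delta_N+K/\ell.$$

**Proof of Lemma 4.2** Use Section 3 with $b=(1)$, $\delta=1$ and the uniform weights that define $\widetilde V_{k_*}$. By Lemma 3.1 with $z=\ell^2$, outside an event of the stated probability, $|M|\le K\ell^2N^{-1/4}$ for all $k_*\le N-2$ and all $v\in\mathcal V$.

Take $v=v_*$. By (3.3), $N^{2v_*}\widetilde V_{k_*}=M+\sum_kw_k\int\phi_k^2\,dx$. The envelopes give $\int\phi_k^2\,dx\le K$, while (3.2) gives
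$$\int\phi_k^2\,dx\ge N^{-2\delta_N-2\ell^{-2}}\int_{k+1}^{k+2}(k+2-x)^{2h(x)-1}\,dx\ge\tfrac14N^{-2\delta_N}.$$
If $\delta_N\le1/10$, this lower bound dominates $|M|$. Hence $K^{-1}N^{-2\delta_N}\le N^{2v_*}\widetilde V_{k_*}\le K$. Take logarithms and use (3.2). ■

For $\varphi\in L^2(\mathbb R)$, let $\widehat\varphi(\xi)=\int e^{-i\xi y}\varphi(y)\,dy$ and $\Pi_\varphi(\lambda)=\sum_j|\widehat\varphi(\lambda+2\pi j)|^2$. Plancherel's theorem gives
$$\Big\|\sum_kd_k\varphi(\cdot-k)\Big\|_2^2=\frac1{2\pi}\int_{-\pi}^\pi|\widehat d\,|^2\,\Pi_\varphi\,d\lambda.\tag{4.2}$$
The classical formula
$$\widehat g(\xi,v)=\Gamma(v+1/2)\,(e^{-i\xi}-1)\,(-i\xi)^{-v-1/2}\tag{4.3}$$
shows that $\Pi_{\Phi(\cdot,v)}=f_v$. Consequently $\Sigma_u(v)=\|\Phi_{b^u}(\cdot,v)\|_2^2$.

**Lemma 4.3** *Uniformly over $u\in\mathcal U\cap\mathcal C$ and $v\in\mathcal C$ with $|u-v|\le2/p$,*
$$\sup_\lambda|\widehat{b^u}(\lambda)|^2f_v(\lambda)\le1+o(1),\qquad\Sigma_u(v)=1+o(1),\qquad|\Sigma_u'(v)|\le Kp^4.$$

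**Proof of Lemma 4.3** The function $f_v(\lambda)$ is bounded and jointly Lipschitz on $\mathcal C\times\mathbb R$. Indeed, on $[-\pi,\pi]$ its only nonsmooth term is a smooth multiple of $|\lambda|^{3-2v}$, and $3-2v>1$.

It follows that $q_u=(f_u+p^{-1/2})^{-1/2}$ has Lipschitz constant at most $Kp^{3/4}$. Now $|\widehat{b^u}|$ is the Fejér mean of order $p$ of $q_u$, and the Fejér kernel has first absolute moment $O(p^{-1}\log p)$. So $|\widehat{b^u}|-q_u\to0$ uniformly. Since $|f_v-f_u|\le K/p$, we obtain, uniformly,
$$|\widehat{b^u}|^2f_v=\frac{f_u}{f_u+p^{-1/2}}+o(1).$$
This proves the first assertion. The second follows by dominated convergence, since $\min_{u\in\mathcal C}f_u(\lambda)>0$ for $0<|\lambda|\le\pi$. Finally, $|\Sigma_u'(v)|\le2\|\Psi_{b^u}\|_2^2\le Kp^4$. ■

Define the pathwise centring term
$$\overline V^u(w)=\sum_kw_k\int N^{-2h(x)}\Phi_{b^u}(x-k,h(x))^2\,dx.$$

**Lemma 4.4** *Let $w$ be admissible, and let $t\in[0,1]$ satisfy $|Nt-k(w)|\le Nr$. If $\delta_N\le\ell^{-2}$, $u\in\mathcal U$ and $|u-H(t)|\le1/p$, then*
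$$\Big|\frac{\overline V^u(w)}{G_u(H(t))}-1\Big|\le(2+o(1))\,\ell\sum_kw_k\Delta_k(t)+o(\|w\|_2).$$

**Proof of Lemma 4.4** Put $k_*=k(w)$, $b=b^u$ and $\bar v=H(t)$. For $k$ in the support of $w$, we bound the integral of
$$\big|N^{2(\bar v-h(x))}\Phi_b(x-k,h(x))^2-\Phi_b(x-k,\bar v)^2\big|.\tag{4.4}$$
This function vanishes for $x>k+2p+2$.

For $k-m\le x\le k+2p+2$, we have $|h(x)-\bar v|\le\Delta_k(t)\le\ell^{-2}$. Hence
$$|N^{2(\bar v-h(x))}-1|\le(2+o(1))\ell\Delta_k(t),$$
$$|\Phi_b(x-k,h(x))^2-\Phi_b(x-k,\bar v)^2|\le2\Delta_k(t)\Psi_b(x-k)^2.$$
This range therefore contributes at most $\Delta_k(t)\{(2+o(1))\ell\,\Sigma_u(\bar v)+Kp^4\}$.

For $x<k-m$, (4.4) is at most $K(\Psi_b^2+\Lambda_b^2)(x-k)$. On $J$ this holds because $|h-\bar v|\le\ell^{-2}$, and to the left of $J$ it holds by Lemma 3.3. This range contributes at most
$$Kp^4(m^{-2}+N^{-1})\le Kp^4\|w\|_2/\ell.$$
Sum against $w$ and divide by $\Sigma_u(\bar v)=1+o(1)$. Since $p^4=o(\ell)$, the lemma follows. ■

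**Proof of Lemma 4.1** Use Section 3 with $k_*=k(w)$, $\delta=2\ell^{-2}$ and $b=b^u$, for each deterministic pair $(u,v)\in\mathcal U\times\mathcal V$ with $|u-v|\le2/p$.

By (4.2) and Lemma 4.3, the covariance matrix $S$ of the Gaussian vector $(\int\phi_k^0\,dW)_k$ has operator norm at most $1+o(1)$. The variable $M^0$ has the law of $\sum_id_i(Z_i^2-1)$, where the $d_i$ are the eigenvalues of $S^{1/2}\operatorname{diag}(w)S^{1/2}$. They satisfy
$$\|d\|_2\le(1+o(1))\|w\|_2,\qquad\|d\|_\infty\le(1+o(1))\|w\|_2/\ell.$$
Apply Proposition 2.7(ii) and Lemma 3.1 with $z=\zeta\ell$. With probability at least $1-3N^{-\zeta}$,
$$|M|\le(2+o(1))\|w\|_2\sqrt{\zeta\ell}+Kp^4\|w\|_2=(2+o(1))\|w\|_2\sqrt{\zeta\ell}.\tag{4.5}$$
There are at most $p(\ell^2+1)$ pairs. So, outside an event of probability at most $\ell^3N^{-\zeta}$, (4.5) holds for all pairs and the conclusion of Lemma 4.2 holds.

Work outside this event, assume $\delta_N\le\ell^{-2}$, and put $\bar v=H(t)$. Then $|P_{k(w)}-\bar v|\le K/\ell$, so the selected $u$ satisfies $|u-\bar v|\le1/p$. Also $|v_*-\bar v|\le2\ell^{-2}$, so $(u,v_*)$ is one of the pairs above. By (3.2) and (3.3), the variable $M$ of this pair satisfies
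$$V^u(w)-\overline V^u(w)=N^{-2v_*}M.$$
Moreover $N^{-2v_*}=(1+o(1))G_u(\bar v)$. Together with (4.5) and Lemma 4.4, this gives
$$\Big|\frac{V^u(w)}{G_u(\bar v)}-1\Big|\le(2+o(1))\,\ell\Big\{\sum_kw_k\Delta_k(t)+\|w\|_2\sqrt{\zeta/\ell}\Big\}.$$
The right side is $O(\ell^{-1/2})$, so the same bound holds for $|\log(V^u(w)/G_u(\bar v))|$.

By Lemma 4.3, $(\log G_u)'=-(2+o(1))\ell$ on $[u-1/p,u+1/p]$, an interval containing $\bar v$. Thus $G_u$ is decreasing there, and $G_u(\widehat H(w))$ lies between $V^u(w)$ and $G_u(\bar v)$. The mean value theorem gives (4.1). ■

## 5 Final steps of the proofs of Theorems 2.3 and 2.6

**End of the proof of Theorem 2.3** Write $\varepsilon=\varepsilon_N(a)$. By (1.2), $\delta_N\le\rho(4r)^\gamma\le\ell^{-2}$. We have $\theta=N^{-\mu+o(1)}$ with $1/3\le\mu<1$, and, uniformly in $i$,
$$\|w^i\|_\infty\asymp(N\theta)^{-1},\qquad\|w^i\|_2\asymp(N\theta)^{-1/2}.$$
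Hence the $w^i$ are admissible, and the corresponding $m$ satisfy $m/N=o(\theta)$.

Put $z_i=\ell\|\kappa^i\|_2^2$ and $S_i=\|\kappa^i\|_2^2/\|\kappa^i\|_1\le\varepsilon$. Comparing Riemann sums with (2.1) gives $z_i=\zeta_a+o(1)$ when $t_i\in[2\theta,1-2\theta]$. For the other $O(\ell)$ nodes, it gives $\zeta_a/2-o(1)\le z_i\le\zeta_a+o(1)$.

On the support of $w^i$ we have $\rho|k/N-t_i|^\gamma=\varepsilon-\kappa_k^i$. Therefore
$$\sum_kw_k^i\Delta_k(t_i)\le\varepsilon-S_i+\rho(m/N)^\gamma=\varepsilon-S_i+o(\varepsilon).$$
Fix $c_1\in(1,c)$ and apply Lemma 4.1 with $\zeta=c_1^2z_i$. The second term in (4.1) is then exactly $c_1S_i$. Thus
$$\max_i|\widehat H(w^i)-H(t_i)|\le(c_1+o(1))\varepsilon,$$
except with probability at most
$$N^{\mu-c_1^2\zeta_a+o(1)}+N^{-c_1^2\zeta_a/2+o(1)}\le N^{-a-(c_1^2-1)/6+o(1)}.$$
Here we used $\zeta_a\ge a+\mu$, $\zeta_a\ge2a$ and $\zeta_a\ge1/3$. Interpolation adds an error of at most $\rho(\theta/\ell)^\gamma=o(\varepsilon)$. It remains to choose $c_1$ so that $(c_1^2-1)/6>(c^2-1)/7$. ■

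**End of the proof of Theorem 2.6** (i) By continuity, $\delta_N\to0$. By the Borel–Cantelli lemma, the bound of Lemma 4.2 holds almost surely for all large $N$. Each $\widehat H_{i,n}$ is then within $2/p$ of its pilot, whose index is within $Nr$ of $i$. Hence $\|H_N^*-H\|_\infty\le2/p+3\delta_N+K/\ell\to0$.

(ii) The hypothesis gives $\delta_N\le\ell^{-2}$ for large $N$. The set $\mathcal I\cap[i-n,i+n]$ has between $n/2$ and $3n$ points, so its uniform weights are admissible and $m\le n$. Put
$$s_n=3(n\ell)^{-1/2},\qquad\omega_i(n)=\sup\{|H(s)-H(i/N)|:\ s\in[-1,1],\ |Ns-i|\le2n\}.$$
Apply Lemma 4.1 with $\zeta=3$ to the $O(N\ell)$ pairs $(i,n)$. The failure probabilities are summable in $N$. Almost surely, for all large $N$,
$$|\widehat H_{i,n}-H(i/N)|\le2\omega_i(n)+s_n\quad\text{for all }i,n.\tag{5.1}$$

Fix $i$. Let $n^\circ$ be the largest $n\in\mathcal D$ with $2\omega_i(n)\le s_n$, or $\min\mathcal D$ if there is none. The threshold in Definition 2.2(ii) is $4s_{n'}$, so (5.1) gives $n_i\ge n^\circ$. Therefore
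$$|H_N^*(i/N)-H(i/N)|\le5s_{n^\circ}+2\omega_i(n^\circ).$$
If no such $n$ exists, this is at most $12\,\omega_i(n)$ for every $n\in\mathcal D$. Otherwise it is at most $6s_{n^\circ}$. In that case $s_{n^\circ}\le s_n$ for $n\le n^\circ$, while $s_{n^\circ}=\sqrt2\,s_{2n^\circ}\le2\sqrt2\,\omega_i(n)$ for $n>n^\circ$. In all cases,
$$|H_N^*(i/N)-H(i/N)|\le18\max\{(n\ell)^{-1/2},\omega_i(n)\}\quad\text{for all }n\in\mathcal D.$$

Given $t$ and $\vartheta$, choose $n\in\mathcal D$ with $N\vartheta/8<n\le N\vartheta/4$. For the two nodes adjacent to $t$, both $\omega_i(n)$ and $|H(i/N)-H(t)|$ are at most $\operatorname{Osc}(t,\vartheta)$. Since $18\sqrt8<51$, part (ii) follows.

(iii) Take $\vartheta=(\rho^2N\ell)^{-1/(2\gamma+1)}$ in (ii), and use $\operatorname{Osc}(t,\vartheta)\le2\rho\vartheta^\gamma$. ■

## 6 Lower bounds and final steps of the proof of Theorem 2.4

Part (iii) of Theorem 2.4 requires perturbing functions that are not constant. Fix $v\in(\underline H,\overline H)$, numbers $0<\tau<\tau'<\tau''\le1$, and $H_0\in\mathcal H_{\rm det}(\gamma,\rho)$ equal to $v$ on $[\tau,\infty)$. Fix also $a\ge0$ and $c\in(0,1)$. Constants may now depend on these choices. Put
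$$\varepsilon=c\,\varepsilon_N(a),\qquad\vartheta=(\varepsilon/\rho)^{1/\gamma},\qquad\kappa_i(s)=(\varepsilon-\rho|s-t_i|^\gamma)_+.$$
In this section the centres $t_1,\dots,t_m$ are chosen in one of two ways.

**(I)** They are spaced by $(2+2^{1/\gamma})\vartheta$, and we take as many as possible with the supports of the $\kappa_i$ inside $[\tau',\tau'']$. Put $\nu=\mu$ and $\zeta=c^{2+1/\gamma}\zeta_a$.

**(II)** There is one centre, $t_1=1$. Put $\nu=0$ and $\zeta=c^{2+1/\gamma}\zeta_a/2$.

In both cases $m=N^{\nu+o(1)}$, and (2.1) gives
$$N\ell\int_0^1\kappa_i(s)^2\,ds=\zeta.\tag{6.1}$$

For $\sigma\in\{-1,1\}^m$, let $H_\sigma=H_0+\sum_i\sigma_i\kappa_i$. For large $N$ this function belongs to $\mathcal H_{\rm det}(\gamma,\rho)$. Indeed, each $\kappa_i$ satisfies (1.2), and points in different supports satisfy $\rho|s-s'|^\gamma\ge2\varepsilon$. For $s\in[-1,\tau]$ and $s'\ge\tau'$, we have
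$$|H_\sigma(s)-H_\sigma(s')|\le\rho(\tau-s)^\gamma+\varepsilon\le\rho(\tau'-s)^\gamma.$$
Let $\mathbb P_\sigma$ refer to the model with Hurst function $H_\sigma$.

**Lemma 6.1** *The quantity*
$$\inf_{T_N}\max_\sigma\mathbb P_\sigma(\|T_N-H_\sigma\|_\infty\ge\varepsilon)$$
*is at least $N^{-\max\{\zeta-\nu,0\}-o(1)}$. If $\zeta<\nu$, it tends to $1$.*

We begin by removing the past. Let $k_0=\lceil N\tau\rceil$, $n=N-k_0$ and $\beta_\sigma(x)=\sum_i\sigma_i\kappa_i((k_0+x)/N)$. Set
$$Y_k=\int_0^\infty N^{-\beta_\sigma(x)}g\big(x-k,v+\beta_\sigma(x)\big)\,dW(k_0+x),\qquad0\le k<n.$$
Then $N^{-v}Y_k$ is the contribution of the noise after time $k_0/N$ to the increment $X((k_0+k+1)/N)-X((k_0+k)/N)$. The contribution of the earlier noise to the sample is independent of $Y$, and its law does not depend on $\sigma$. So every estimator is a randomized function of $Y$.

For a finitely supported sequence $d$ and $u\in(0,1)$, write $\mathcal T_ud=\sum_kd_kg(\cdot-k,u)$. The next lemma expresses the positive angle between past and future in prediction theory [10]. Kernels like the one in its proof are classical in the prediction of FBM [9].

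**Lemma 6.2** *If $d$ is supported on the nonnegative integers, then $\|\mathcal T_vd\|_{L^2(\mathbb R)}\le K\|\mathcal T_vd\|_{L^2(\mathbb R_+)}$.*

**Proof of Lemma 6.2** Let $\alpha=v-1/2$. For $t,x>0$,
$$(t+x)^\alpha-x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^t\frac{(x/y)^\alpha}{x+y}(t-y)^\alpha\,dy.$$
This is trivial for $\alpha=0$. Otherwise, the substitution $z=y/(t-y)$ reduces it to the standard integral
$$\int_0^\infty\frac{(1-q)z^{-\alpha}\,dz}{(1+z)(q+z)}=\frac{\pi(q^{-\alpha}-1)}{\sin\pi\alpha},\qquad q=\frac x{x+t}.$$
The function $F=\mathcal T_vd$ is a linear combination of functions $y\mapsto(t-y)_+^\alpha-(-y)_+^\alpha$ with $t>0$. Hence
$$F(-x)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{z^{-\alpha}}{1+z}F(xz)\,dz,\qquad x>0.$$
Since $|\alpha|<1/2$, the integral $\int_0^\infty z^{-\alpha-1/2}(1+z)^{-1}dz$ is finite. Minkowski's inequality concludes. ■

Equip the sequences supported on $\{0,\dots,n-1\}$ with $|d|_+=\|\mathcal T_vd\|_{L^2(\mathbb R_+)}$. By Lemma 6.2 and (4.2), this is a Euclidean norm. Choose an orthonormal basis $d^1,\dots,d^n$, and put
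$$e(x,u)=\big(\mathcal T_ud^l(x)\big)_{1\le l\le n}\in\mathbb R^n.$$
The Euclidean length of this vector is $|e(x,u)|=\sup_{|d|_+\le1}|\mathcal T_ud(x)|$, and likewise for $\partial_ue$.

**Lemma 6.3** *For $|u-v|\le1/\ell$ and integers $j\ge0$,*
$$\|\partial_u\mathcal T_ud\|_{L^2(\mathbb R)}\le K\ell\,|d|_+,\qquad\int_j^{j+1}|\partial_ue(x,u)|^2\,dx\le K.\tag{6.2}$$
*Moreover,*
$$\limsup_{j\to\infty}\ \sup_n\int_j^{j+1}|e(x,v)|^2\,dx\le1.\tag{6.3}$$

**Proof of Lemma 6.3** Write $\Pi=\Pi_{g(\cdot,v)}$ and $\dot\Pi_u=\Pi_{\partial_ug(\cdot,u)}$. By (4.3) and its derivative in the second variable, on $[-\pi,\pi]$,
$$\Pi(\lambda)\ge K^{-1}|\lambda|^{1-2v},\qquad\dot\Pi_u(\lambda)\le K|\lambda|^{1-2u}(1+\log^2|\lambda|).\tag{6.4}$$

Since $|\widehat d\,|^2\le N\|d\|_2^2$, the set $1/N\le|\lambda|\le\pi$ carries at least half of $\int_{-\pi}^\pi|\widehat d\,|^2$. On this set $\Pi\ge1/(KN)$. By (4.2), it follows that
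$$\sup|\widehat d\,|^2\le KN^2\|\mathcal T_vd\|_2^2.$$
Let $\lambda_0=N^{-1/(1-v)}$. By (6.4), we have $\dot\Pi_u\le K\ell^2\Pi$ for $\lambda_0\le|\lambda|\le\pi$, and $\int_{|\lambda|<\lambda_0}\dot\Pi_u\le K\ell^2N^{-2}$. Now (4.2) and Lemma 6.2 give the first bound in (6.2).

For real $\varphi\in L^2(\mathbb R)$, let $Z_\varphi(x,\lambda)=\sum_k\varphi(x-k)e^{ik\lambda}$. For almost every $x$, this series converges in $L^2(d\lambda)$. One has $\int_j^{j+1}|Z_\varphi(x,\lambda)|^2dx=\Pi_\varphi(\lambda)$ almost everywhere, since both sides have the Fourier coefficients $\int\varphi(y)\varphi(y-k)\,dy$. Put
$$Q_\varphi(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{|Z_\varphi(x,\lambda)|^2}{\Pi(\lambda)}\,d\lambda.$$
Parseval's identity and the Cauchy–Schwarz inequality give, for almost every $x$ and every finitely supported $d$ on $\mathbb Z$,
$$\Big|\sum_kd_k\varphi(x-k)\Big|^2\le\|\mathcal T_vd\|_2^2\,Q_\varphi(x),\qquad\int_j^{j+1}Q_\varphi\,dx=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Pi_\varphi}\Pi\,d\lambda.\tag{6.5}$$
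For $\varphi=\partial_ug(\cdot,u)$, the last integral is bounded, by (6.4). With Lemma 6.2, this proves the second bound in (6.2).

Finally take $\varphi=g(\cdot,v)$, so that $\int_0^1Q_\varphi=1$. By (6.5), for almost every $x\in[0,1]$, the functional $\mathcal T_vd\mapsto\mathcal T_vd(x)$ is represented by an element $\psi_x$ of the closed span of the integer translates of $\varphi$, with $\|\psi_x\|_2^2\le Q_\varphi(x)$. The map $x\mapsto\psi_x$ is weakly measurable, hence measurable. By translation invariance,
$$\mathcal T_vd(x+j)=\int\mathcal T_vd(y+j)\,\psi_x(y)\,dy.$$
Split this integral at $y=-j$ and use Lemma 6.2. This gives
$$|e(x+j,v)|\le\|\psi_x\|_2+K\|\psi_x\|_{L^2(-\infty,-j)}.$$
The right side does not depend on $n$. Dominated convergence yields (6.3). ■

Define operators from the space with norm $|\cdot|_+$ into $L^2(\mathbb R_+)$ by
$$Ad=\mathcal T_vd,\qquad A_\sigma d(x)=N^{-\beta_\sigma(x)}\,\mathcal T_{v+\beta_\sigma(x)}d(x).$$
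The operator $A$ is an isometry. The Gaussian vector $(\sum_kd_k^lY_k)_l$ determines $Y$, and it has covariance matrix $S_\sigma=A_\sigma^*A_\sigma$. Let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

**Lemma 6.4** *For large $N$, every $S_\sigma$ is invertible. Uniformly in $\sigma$ and $(x_i)\in\mathbb R^m$, the matrices $E_i=S_\sigma^{-1/2}S_{\sigma^i}S_\sigma^{-1/2}-\mathrm{Id}$ satisfy*
$$\|E_i\|_{\rm op}\le\ell^{-2},\qquad\Big\|\sum_ix_iE_i\Big\|_{\rm HS}^2\le16(\zeta+o(1))\,\ell\sum_ix_i^2.$$

**Proof of Lemma 6.4** Write $A_\sigma=N^{-\beta_\sigma}A+R_\sigma$, with functions acting by multiplication. Since $|\beta_\sigma|\le\varepsilon\le1/\ell$,
$$|R_\sigma d(x)|^2\le K\varepsilon\int_{v-\varepsilon}^{v+\varepsilon}|\partial_u\mathcal T_ud(x)|^2\,du.\tag{6.6}$$
By (6.2), $\|A_\sigma-A\|_{\rm op}\le K\varepsilon\ell$. Hence $\|S_\sigma-\mathrm{Id}\|_{\rm op}\le K\varepsilon\ell=o(\ell^{-2})$. This proves invertibility and the first bound.

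Let $J_i$ be the set of $x\in[0,n]$ with $\kappa_i((k_0+x)/N)>0$. It meets $O(N\vartheta)$ intervals $[j,j+1]$, all with $j\ge N(\tau'-\tau)-2$. Sum (6.6) over the orthonormal basis and use (6.2). This gives
$$\|\mathbf 1_{J_i}R_\sigma\|_{\rm HS}^2\le K\varepsilon^2N\vartheta\le K/\ell.$$
The function $\mathbf 1_{J_i}\beta_\sigma^2$ is unimodal, so its upper Riemann sum over unit intervals exceeds its integral by $O(\varepsilon^2)$. By (6.3) and (6.1),
$$\|\mathbf 1_{J_i}\beta_\sigma A\|_{\rm HS}^2=\int_{J_i}\beta_\sigma(x)^2|e(x,v)|^2\,dx\le(\zeta+o(1))/\ell.$$
Put $U=A_{-\sigma}-A_\sigma$. Since $|N^{\beta_\sigma}-N^{-\beta_\sigma}|\le(2+o(1))\ell|\beta_\sigma|$, the last two estimates give
$$\|\mathbf 1_{J_i}U\|_{\rm HS}^2\le4(\zeta+o(1))\ell.$$

Reversing $\sigma_i$ changes $A_\sigma d$ only on $J_i$, where it becomes $A_{-\sigma}d$. With $\chi=\sum_ix_i\mathbf 1_{J_i}$, we therefore have
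$$\sum_ix_i(S_{\sigma^i}-S_\sigma)=A_{-\sigma}^*\chi A_{-\sigma}-A_\sigma^*\chi A_\sigma=A_{-\sigma}^*\chi U+U^*\chi A_\sigma.$$
Its Hilbert–Schmidt norm is at most $(2+o(1))\|\chi U\|_{\rm HS}$. The $J_i$ are disjoint, so $\|\chi U\|_{\rm HS}^2=\sum_ix_i^2\|\mathbf 1_{J_i}U\|_{\rm HS}^2$. Multiplying on both sides by $S_\sigma^{-1/2}$ costs a factor $1+o(1)$. ■

Let $L_i$ be the likelihood ratio of the law of $Y$ under $\sigma^i$ to its law under $\sigma$.

**Lemma 6.5** *Uniformly in $\sigma$,*
$$\mathbb P_\sigma\Big(\sum_iL_i\ge e^{-\ell^{2/3}}\Big)\ge N^{-\max\{\zeta-\nu,0\}-o(1)}.$$
*If $\zeta<\nu$, then $\mathbb P_\sigma(\sum_iL_i\ge\ell)\to1$, uniformly in $\sigma$.*

**Proof of Lemma 6.5** We use a truncated second moment argument. Put $M_i=\mathrm{Id}-(\mathrm{Id}+E_i)^{-1}$. Under $\mathbb P_\sigma$,
$$L_i=\det(\mathrm{Id}-M_i)^{1/2}\exp(Z^\top M_iZ/2),$$
with the same standard Gaussian vector $Z$ for all $i$. For $s,t\in[0,1]$,
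$$\mathbb E_\sigma L_i^sL_j^t=\det(\mathrm{Id}-M_i)^{s/2}\det(\mathrm{Id}-M_j)^{t/2}\det(\mathrm{Id}-sM_i-tM_j)^{-1/2}.$$
For a symmetric $M$ of small operator norm,
$$\log\det(\mathrm{Id}-M)=-\operatorname{tr}M-\tfrac12\|M\|_{\rm HS}^2+O(\|M\|_{\rm op}\|M\|_{\rm HS}^2).$$
Also $\|M_i-E_i\|_{\rm HS}\le2\ell^{-2}\|E_i\|_{\rm HS}$. The traces cancel, and Lemma 6.4 gives
$$\log\mathbb E_\sigma L_i^sL_j^t=\tfrac14\Big(\|sE_i+tE_j\|_{\rm HS}^2-s\|E_i\|_{\rm HS}^2-t\|E_j\|_{\rm HS}^2\Big)+O(1/\ell).\tag{6.7}$$
In particular, $\alpha_i:=\mathbb E_\sigma L_i^{1/2}\ge N^{-\zeta-o(1)}$. Define
$$\xi_i=\alpha_i^{-1}L_i^{1/2}\,\mathbf 1_{\{|\log L_i|\le\ell^{2/3}\}},\qquad\Xi=\sum_i\xi_i.$$

By (6.7), $\mathbb E_\sigma L_i^{1/2\pm\ell^{-1/2}}\le K\alpha_i$. Markov's inequality then gives $1-Ke^{-\ell^{1/6}}\le\mathbb E_\sigma\xi_i\le1$. Since $\xi_i\le N^{\zeta+o(1)}$, we have $\mathbb E_\sigma\xi_i\xi_j\le N^{\zeta+o(1)}$ for all pairs. Equation (6.7) also gives
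$$\mathbb E_\sigma\xi_i\xi_j\le\exp\big(\langle E_i,E_j\rangle_{\rm HS}/8+O(1/\ell)\big).$$

By Lemma 6.4, the Gram matrix of the $E_i$ has operator norm $O(\ell)$. Each of its rows thus has squared length $O(\ell^2)$, and contains at most $O(\ell^4)$ entries larger than $1/\ell$. Consequently,
$$\mathbb E_\sigma\Xi=(1+o(1))m,\qquad\mathbb E_\sigma\Xi^2\le(1+o(1))m^2+mN^{\zeta+o(1)}.$$
On $\{\Xi>0\}$ some $L_i$ is at least $e^{-\ell^{2/3}}$. The first assertion follows from $\mathbb P_\sigma(\Xi>0)\ge(\mathbb E_\sigma\Xi)^2/\mathbb E_\sigma\Xi^2$.

If $\zeta<\nu$, Chebyshev's inequality shows that $\Xi\ge m/2$ with probability tending to $1$. Since $L_i\ge e^{-\ell^{2/3}/2}\alpha_i\xi_i$, on that event $\sum_iL_i\ge N^{\nu-\zeta-o(1)}\ge\ell$. ■

**Proof of Lemma 6.1** Given $T_N$, let $\widehat\sigma_i=1$ if $T_N(t_i)\ge v$, and $\widehat\sigma_i=-1$ otherwise. If $\widehat\sigma\ne\sigma$, then $\|T_N-H_\sigma\|_\infty\ge\varepsilon$. It therefore suffices to bound from below
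$$\mathcal E=2^{-m}\sum_\sigma\mathbb P_\sigma(\widehat\sigma\ne\sigma).$$
Let $p_\sigma$ be the density of $Y$ under $\sigma$. Let $q_\sigma(y)$ be the probability that the randomized rule outputs $\sigma$ when $Y=y$. For $\lambda>0$, put $F_\sigma=\{\sum_ip_{\sigma^i}\ge\lambda p_\sigma\}$. Then
$$\lambda\sum_\sigma\int_{F_\sigma}q_\sigma p_\sigma\le\sum_\sigma\sum_{\sigma'\ne\sigma}\int q_\sigma p_{\sigma'}=2^m\mathcal E,\qquad\sum_\sigma\int_{F_\sigma}(1-q_\sigma)p_\sigma\le2^m\mathcal E.$$
Combining the two gives
$$\mathcal E\ge\frac\lambda{1+\lambda}\min_\sigma\mathbb P_\sigma\Big(\sum_iL_i\ge\lambda\Big).$$
Apply Lemma 6.5 with $\lambda=e^{-\ell^{2/3}}$, and with $\lambda=\ell$ when $\zeta<\nu$. ■

**End of the proof of Theorem 2.4** For (i) and (ii), take $H_0\equiv v$. If $a=0$, choice (I) has $\zeta<\mu=\nu$. If $0<a\le\mu$, choice (I) has $\zeta-\nu<a$. If $a>\mu$, choice (II) has $\zeta-\nu<a$. In each case Lemma 6.1 gives the assertion.

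For (iii), write $\varepsilon_N=\varepsilon_N(0)$ and $\tau_j=1-2^{-j}$. Starting from $H^{(0)}\equiv v$, we construct increasing integers $N_j\in\mathcal N$, numbers $\eta_j>0$, and functions $H^{(j)}\in\mathcal H_{\rm det}(\gamma,\rho)$ equal to $v$ on $[\tau_{j+1},\infty)$.

At step $j\ge1$, apply Lemma 6.1 with choice (I) and
$$H_0=H^{(j-1)},\quad a=0,\quad c=1-2^{-j},\quad(\tau,\tau',\tau'')=\Big(\tau_j,\frac{\tau_j+\tau_{j+1}}2,\tau_{j+1}\Big).$$
Choose $N_j\in\mathcal N$ so large that $\varepsilon_{N_j}\le2^{-j}\eta_i$ for all $i<j$, and that some $H_\sigma$, which we call $H^{(j)}$, satisfies
$$\mathbb P_{H^{(j)}}\big(\|T_{N_j}-H^{(j)}\|_\infty\ge(1-2^{-j})\varepsilon_{N_j}\big)\ge1-2^{-j}.$$

For deterministic $H$, the Gaussian vector $(X(k/N_j))_{1\le k\le N_j}$ is nondegenerate, because each coordinate involves noise not seen by the previous ones. By dominated convergence, its covariance is continuous in $H$ for uniform convergence on $\mathbb R$. We can therefore choose $\eta_j\in(0,2^{-j}\varepsilon_{N_j}]$ with the following property: if $\sup_{\mathbb R}|H-H^{(j)}|\le\eta_j$, then the laws of this vector under $H$ and $H^{(j)}$ are within $2^{-j}$ in total variation.

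Since $\sup_{\mathbb R}|H^{(j)}-H^{(j-1)}|\le\varepsilon_{N_j}$, the $H^{(j)}$ converge uniformly to some $H\in\mathcal H_{\rm det}(\gamma,\rho)$, and $\sup_{\mathbb R}|H-H^{(j)}|\le\eta_j$ for every $j\ge1$. Hence
$$\mathbb P_H\big(\|T_{N_j}-H\|_\infty<(1-2^{1-j})\varepsilon_{N_j}\big)\le2^{1-j}.$$
The Borel–Cantelli lemma proves (iii). ■

**Proof of Corollary 2.5** The almost sure statements follow from Theorem 2.3 with $a=1$ and $a=0$, by the Borel–Cantelli lemma, on letting $c\downarrow1$. The lower bound on the expected risk follows from Theorem 2.4(i).

For the upper bound, note that $\|\widehat H_N^0-H\|_\infty\le1$. Apply Theorem 2.3 with a given $c>1$ and with $c=3$. Uniformly over the class,
$$\mathbb E\|\widehat H_N^0-H\|_\infty\le c\,\varepsilon_N(0)+3\varepsilon_N(0)N^{-(c^2-1)/7}+N^{-8/7}=(c+o(1))\,\varepsilon_N(0).$$
Let $c\downarrow1$. ■
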